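# How Many Shots Is a Proximal Regularizer Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaProx replaces the Tikhonov regularizer of deep-kernel meta-learners by a proximal regularizer around a learned center. We ask how many shots an optimally tuned learner without a center needs to match $n$-shot MetaProx. For the square loss, with input distributions that may vary across tasks, we obtain tight worst-case orders for three classes of competitors.

- Ridge regression on the best linear representation can need order $d$ shots in dimension $d$ to match five shots with a center.
- For bounded labels and arbitrary deep kernels, with a fixed bound on the kernel and a fixed regularization parameter on both sides, order $n^2$ shots are necessary and sufficient.
- For bounded labels, all scale-equivariant learners can have nearly trivial risk at $n$ shots while MetaProx is nearly exact. One such learner always comes within $\varepsilon$ of MetaProx with $n+O(1/\varepsilon)$ shots.

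## 1 Introduction

Meta-learning uses earlier tasks to reduce the number of labeled samples, or shots, needed on a new task. In R2D2 [2] and MetaOptNet [10], this experience is stored in a deep kernel, and the base learner is regularized toward zero. MetaProx, proposed by Jiang, Kwok and Zhang [8], also learns a function $f_\theta$ and regularizes toward it. We call $f_\theta$ the *center*.

The analysis in [8] establishes convergence, and its experiments favor a learned center over $f_\theta=0$. However, it leaves open how large this advantage can be. The competitor learns its own kernel and can include $f_\theta$ as a feature. It then has just one more coefficient to estimate, which suggests that a center saves very few shots.

In this paper, we show that the saving can be large when the input distribution depends on the task, as the framework of [8] permits. The base learner fits the residuals $y_i-f_\theta(\mathbf x_i)$. These can be much larger than the labels, so the center supplies a strong training signal computed from the inputs alone. We construct tasks that exploit this signal and prove that the resulting savings have the best possible order (Table 1).

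Table 1: Worst-case number of shots needed to come within a fixed $\varepsilon\in(0,1/2)$ of $n$-shot MetaProx.

| competitor | setting | shots | result |
|---|---|---|---|
| Tikhonov, any linear representation and regularization strength | noise-free Gaussian linear tasks, $n=5$ | $\Theta(d)$ | Theorem 1 |
| Tikhonov, any deep kernel | bounded labels, both kernels $B$-bounded, $B\ge1$ fixed | $\Theta(n^2)$ | Theorems 2, 3 |
| any scale-equivariant learner | bounded labels | $n+\Theta(1)$ | Theorem 4 |

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathcal H}$ for the norm of a reproducing kernel Hilbert space (RKHS) $\mathcal H$, and $\preceq$ for the positive semidefinite order. All kernels have measurable feature maps into separable Hilbert spaces.

## 2 Related Work

A task $\tau\sim p(\tau)$ is a distribution over pairs $(\mathbf x,y)$. Given $\tau$, the $n$ support samples $(\mathbf X,\mathbf y)$ and the query sample are drawn independently from it. As in [8], the embedding network and the regularization parameter $\lambda$ are absorbed into the kernel $\mathcal K$. The MetaProx base learner is

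$$
f_\tau=\operatorname*{argmin}_{f\in f_\theta+\mathcal H}\ \sum_{i=1}^n (f(\mathbf x_i)-y_i)^2+\|f-f_\theta\|_{\mathcal H}^2. \tag{1}
$$

With $\mathbf K=\mathcal K(\mathbf X,\mathbf X)$, its prediction is

$$
f_\tau(\mathbf x)=f_\theta(\mathbf x)+\mathcal K(\mathbf X,\mathbf x)^\top(\mathbf I+\mathbf K)^{-1}(\mathbf y-f_\theta(\mathbf X)). \tag{2}
$$

Its risk is $R_n(\mathcal K,f_\theta)=\mathbb E(f_\tau(\mathbf x)-y)^2$, averaged over the task, support set and query. The $N$-shot Tikhonov learner has risk $R_N(\mathcal K,0)$. Our lower bounds allow its kernel to be chosen with full knowledge of $p(\tau)$ and $N$. Our examples have $f_\theta\in\mathcal H$, as required in [8], while our upper bounds allow any measurable center.

Denevi et al. [4, 5] show that a learned center improves on a zero center when the metric is fixed. Konobeev et al. [9] prove that weighted biased regularization is near-optimal for Gaussian task vectors and fixed designs. Sun et al. [15] derive the optimal linear representation when tasks share an input covariance. Collins et al. [3] allow task-dependent covariances, but compare MAML with non-adaptive training. Closest to our question, Fortuin et al. [7] argue by example that kernel learning cannot always replace the mean function of a Gaussian process. We quantify this limitation in shots, with matching upper bounds.

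Lower bounds that hold for all kernels are usually obtained from dimension or margin arguments over a rich class of targets [1, 11]. Here the tasks must also remain easy for a kernel learner with a center. All our hard tasks are noise-free and linear, and the difficulty comes from their input distributions.

## 3 Proximal versus Tikhonov Regularization

Proofs are deferred to the appendix.

### 3.1 Linear Representations

We begin with the Gaussian linear model of [8, Section 3.1], but let the input covariance depend on the task. A linear representation and a regularization parameter together define a kernel $\mathcal K_{\mathbf A}(\mathbf x,\mathbf x')=\mathbf x^\top\mathbf A\mathbf x'$ with $\mathbf A\succeq\mathbf 0$. With $\mathbf A=\mathbf I$ and a linear center, (1) is the CommonMean base learner [5].

Let $d\ge3$ and $W=2d^4$. A task is a uniformly random unit vector $\mathbf v\in\mathbb R^d$. Its samples are

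$$
\mathbf x=(-a,\ a\mathbf v+\mathbf g)\in\mathbb R^{d+1},\qquad y=\mathbf v^\top\mathbf g, \tag{3}
$$

where $a\sim\mathcal N(0,W^2)$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_d)$ are independent. Thus $y=\mathbf x^\top\mathbf w^*$ with $\mathbf w^*=(1,\mathbf v)$, and predicting zero has risk one.

One support sample nearly reveals $\mathbf v$, so the lower bound cannot rest on a lack of information. Instead, we show that ridge regression uses the large component of the inputs essentially through a rank-one decrease of its prior covariance. The next lemma controls all such decreases at once. It builds on the idea that ridge regression has a limited budget of learnable directions [14].

**Lemma 1.** *Let $\mathbf C\succeq\mathbf 0$ be $d\times d$, and let $\mathbf G$ be an $r\times d$ standard Gaussian matrix. There is a matrix $\mathbf 0\preceq\mathbf M\preceq\mathbf I$, depending only on $\mathbf C$ and $r$, with $\operatorname{tr}\mathbf M\le2r+3$ and the following property. Whenever $\mathbf 0\preceq\mathbf C'\preceq\mathbf C$ and $\operatorname{rank}(\mathbf C-\mathbf C')\le1$, the matrix*

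$$
\bar{\mathbf H}=\mathbb E\big[\mathbf C'\mathbf G^\top(\mathbf I+\mathbf G\mathbf C'\mathbf G^\top)^{-1}\mathbf G\big]
$$

*is symmetric and satisfies $\mathbf 0\preceq\bar{\mathbf H}\preceq\mathbf M$.*

**Theorem 1.** *Consider the tasks (3).*

*(i) With $f_\theta(\mathbf x)=\boldsymbol\theta^\top\mathbf x$ and $\boldsymbol\theta=(2,\mathbf 0)$, we have $R_5(\mathcal K_{\mathbf I},f_\theta)\le d^{-6}$.*

*(ii) For every $\mathbf A\succeq\mathbf 0$ and $N\ge1$, we have $R_N(\mathcal K_{\mathbf A},0)\ge1-(4N+9)/d$.*

The order $d$ is optimal, since least squares solves any noise-free Gaussian linear task in $\mathbb R^{d+1}$ from $d+1$ samples. The center used here is twice the mean task vector, whereas the mean itself is optimal in the isotropic setting of [8, Proposition 2].

### 3.2 Bounded Deep Kernels

We now allow arbitrary nonlinear embeddings. Call $\mathcal K$ *$B$-bounded* if $\mathcal K(\mathbf x,\mathbf x)\le B$ for all $\mathbf x$. A cosine or RBF kernel on top of any network, with regularization parameter $\lambda$, is $1/\lambda$-bounded. In particular, the cosine kernel of [8] has $B=1$.

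A task is now a vector $\mathbf b\sim\mathcal N(\mathbf 0,W^2\mathbf I_3)$. To draw a sample, take $y$ uniform on $\{\pm1\}$ and, independently, $\mathbf g$ uniform on the unit sphere of $\mathbb R^3$. Set

$$
\mathbf x=(\mathbf g,s)\in\mathbb R^4,\qquad s=y+\mathbf b^\top\mathbf g. \tag{4}
$$

The label is hidden by a linear mask, as in secret sharing [13]. No bounded feature map can remove a large mask.

**Lemma 2.** *For the tasks (4), every feature map with $\|\psi(\mathbf x)\|^2\le B$ satisfies*

$$
\mathbb E_{\mathbf b}\big\|\mathbb E[y\,\psi(\mathbf x)\mid\mathbf b]\big\|^2\le B/W^2 .
$$

This is a Gaussian form of the classical fact that the Radon transform in three dimensions smooths by one derivative [12].

**Theorem 2.** *Let $n\ge1$ and $\varepsilon\in(0,1)$. Consider the tasks (4) with $W=n\sqrt\varepsilon/32$.*

*(i) MetaProx with a linear embedding, the cosine kernel and a suitable center has $n$-shot risk at most $\varepsilon$.*

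*(ii) Every $B$-bounded kernel satisfies, for all $N\ge1$,*

$$
R_N(\mathcal K,0)\ \ge\ 1-\frac{32}{n}\sqrt{\frac{BN}{\varepsilon}} .
$$

*If the Tikhonov learner is trained with any loss $\ell\ge0$ satisfying $\ell(0,\pm1)\le\ell_0$, its squared error obeys the same bound with $N$ replaced by $4\ell_0N$.*

One might hope that larger centers give larger separations. The next theorem rules this out. Small risk forces the center to have root mean square $O(Bn)$, and such a center can be moved into the kernel at quadratic cost.

**Theorem 3.** *Consider any task distribution with $|y|\le1$. Let $B\ge1$ and $\nu=B(n+1)+2$. For every $B$-bounded $\mathcal K$, every $f_\theta$ and every $N\ge1$, there is a $1$-bounded kernel $\mathcal K'$ with*

$$
R_N(\mathcal K',0)\le R_n(\mathcal K,f_\theta)+23\,(\nu^2/N)^{1/3}.
$$

Hence, for fixed $B$ and $\varepsilon<1/2$, a center can square the number of shots required, and the exponent two cannot be improved. Theorems 1 and 2 concern the output of the base learner itself, without a further learned rescaling.

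### 3.3 Scale-Equivariant Learners

Finally, we drop all restrictions on the kernel. A learner is *scale-equivariant* if multiplying the support labels by any $c\ne0$ multiplies its prediction by $c$. Its dependence on the support and query inputs is arbitrary. This class contains every learner that is linear in the labels. It also contains Tikhonov kernel ridge regression with a learned output scale, or with the kernel and $\lambda$ selected on each task by cross-validation.

**Theorem 4.** *(i) For every $n\ge1$ and $\varepsilon\in(0,1)$, there is a distribution of noise-free linear tasks in $\mathbb R^{n+1}$ with $|y|\le1$ on which MetaProx with a suitable linear kernel and center has $n$-shot risk at most $\varepsilon$, while every scale-equivariant $n$-shot learner has risk at least $1-\varepsilon$.*

*(ii) For every $\mathcal K$, $f_\theta$ and $k\ge1$, there is an $(n+k)$-shot learner, linear in the labels, whose risk is at most $R_n(\mathcal K,f_\theta)+2/(k+1)$ on every task distribution with $|y|\le1$.*

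The gap in (i) approaches the largest possible value, because predicting zero has risk at most one. The learner in (ii) adapts the estimator of Forster and Warmuth [6] and is generally not of the form (1). Thus the quadratic cost in Theorem 2 is due to the bounded Tikhonov form, and linearity in the labels alone does not cause it.

## 4 A Lower Bound for the Sine Benchmark

We also bound the room for improvement in the noisy *Sine* experiment of [8]. There, $y=a\sin(x+b)+\xi$ with $x$ uniform on $[-5,5]$ and $\xi\sim\mathcal N(0,1)$. As is standard, we take $a$ and $b$ independent and uniform on $[0.1,5]$ and $[0,\pi]$.

**Proposition 1.** *Under this protocol, every learner has mean squared error at least $0.55$ with two shots and at least $0.25$ with five shots, even against noise-free query labels.*

Table 1 of [8] reports $0.43$ and $0.13$. These values are unattainable under our reading of the protocol, which suggests that the implementation differs from it, for example in the noise level. We have not examined the code.

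## 5 Conclusion

We determined the worst-case value of a proximal center, measured in shots, against three classes of learners. With task-dependent inputs, five shots with a center can be worth order $d$ shots for linear representations, and $n$ shots can be worth order $n^2$ for bounded deep kernels. One case remains open. For Tikhonov learners whose kernels are both nonlinear and unbounded, Theorem 4 shows that $n$ shots do not suffice, but we do not know how many do.

## Appendix

We use standard ridge identities. For points with Gram matrix $\mathbf K$ and targets $\mathbf u$, put $\boldsymbol\Gamma=(\mathbf I+\mathbf K)^{-1}$. Then

$$
\min_{h\in\mathcal H}\sum_i(u_i-h(\mathbf x_i))^2+\|h\|_{\mathcal H}^2=\mathbf u^\top\boldsymbol\Gamma\mathbf u, \tag{5}
$$

and the minimizer satisfies

$$
\|h\|_{\mathcal H}^2=\mathbf u^\top\boldsymbol\Gamma\mathbf K\boldsymbol\Gamma\mathbf u\le\|\mathbf u\|^2/4 . \tag{6}
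$$

The residual at point $i$ of the fit to the other points is

$$
\rho_i=(\boldsymbol\Gamma\mathbf u)_i/\Gamma_{ii},\qquad\text{where}\quad(1+K_{ii})^{-1}\le\Gamma_{ii}\le1. \tag{7}
$$

### A Proof of Lemma 1

For $r=0$, take $\mathbf M=\mathbf 0$. Otherwise, work in an eigenbasis of $\mathbf C'$, with eigenvalues $c_i$. The columns $\boldsymbol\gamma_i$ of $\mathbf G$ remain independent standard Gaussian vectors, and

$$
\bar H_{ij}=\mathbb E\Big[c_i\boldsymbol\gamma_i^\top\Big(\mathbf I+\sum_lc_l\boldsymbol\gamma_l\boldsymbol\gamma_l^\top\Big)^{-1}\boldsymbol\gamma_j\Big].
$$

Flipping the sign of $\boldsymbol\gamma_i$ shows that $\bar H_{ij}=0$ for $i\ne j$. By the Sherman–Morrison formula,

$$
\bar H_{ii}=\mathbb E\frac{c_is_i}{1+c_is_i}\in[0,1],\qquad s_i=\boldsymbol\gamma_i^\top\Big(\mathbf I+\sum_{l\ne i}c_l\boldsymbol\gamma_l\boldsymbol\gamma_l^\top\Big)^{-1}\boldsymbol\gamma_i .
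$$

If $\operatorname{rank}\mathbf C\le2r+3$, let $\mathbf M$ be the projector onto the range of $\mathbf C$. This range contains that of $\mathbf C'$, so $\bar{\mathbf H}\preceq\mathbf M$.

Otherwise, let $\mathbf M=\mathbf C(\mathbf C+\kappa\mathbf I)^{-1}$, with $\kappa>0$ chosen so that $\operatorname{tr}\mathbf M=2r+3$. Put $\mathbf M'=\mathbf C'(\mathbf C'+\kappa\mathbf I)^{-1}$. The difference

$$
\mathbf M-\mathbf M'=\kappa\big[(\mathbf C'+\kappa\mathbf I)^{-1}-(\mathbf C+\kappa\mathbf I)^{-1}\big]
$$

has rank at most one and lies between $\mathbf 0$ and $\mathbf I$. Hence $\operatorname{tr}\mathbf M'\ge2r+2$.

The numbers $p_l=c_l/(c_l+\kappa)\in[0,1]$ therefore satisfy $\sum_{l\ne i}p_l\ge2r+1$. So $(p_l)_{l\ne i}$ dominates, coordinatewise, a convex combination of indicator vectors of sets of size $2r+1$. Also $c_l\ge\kappa p_l$. The trace of the inverse is convex and decreasing on positive definite matrices, and thus

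$$
\mathbb Es_i=\mathbb E\operatorname{tr}\Big(\mathbf I+\sum_{l\ne i}c_l\boldsymbol\gamma_l\boldsymbol\gamma_l^\top\Big)^{-1}\le\frac1\kappa\,\mathbb E\operatorname{tr}\mathbf S^{-1}=\frac1\kappa .
$$

Here $\mathbf S$ is a standard $r\times r$ Wishart matrix with $2r+1$ degrees of freedom, for which $\mathbb E\mathbf S^{-1}=\mathbf I/r$. Jensen's inequality gives $\bar H_{ii}\le p_i$. Therefore $\bar{\mathbf H}\preceq\mathbf M'\preceq\mathbf M$. ∎

### B Proof of Theorem 1

Write vectors of $\mathbb R^{d+1}$ as $\mathbf w=(w_0,\mathbf w_+)$. Let $\mathbf q=(-1,\mathbf v)$, so that $\mathbf x=a\mathbf q+(0,\mathbf g)$. On task $\mathbf v$, a linear predictor $\hat{\mathbf w}$ with error $\boldsymbol\delta=\mathbf w^*-\hat{\mathbf w}$ has risk

$$
W^2(\mathbf q^\top\boldsymbol\delta)^2+\|\boldsymbol\delta_+\|^2. \tag{8}
$$

Let $\mathbf a$ and $\mathbf G$ collect the support values of $a$ and $\mathbf g^\top$.

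**(i)** Since $\mathbf w^*-\boldsymbol\theta=\mathbf q$, we have $\boldsymbol\delta=(\mathbf I+\mathbf X^\top\mathbf X)^{-1}\mathbf q$. Put $t=\mathbf q^\top\boldsymbol\delta$. Then $\|\boldsymbol\delta\|^2\le t$ and

$$
t=\min_{\boldsymbol\alpha}\ \|\mathbf q-\mathbf X^\top\boldsymbol\alpha\|^2+\|\boldsymbol\alpha\|^2\le\frac{1+\|\mathbf G^\top\mathbf a\|^2/\|\mathbf a\|^2}{\|\mathbf a\|^2},
$$

by the choice $\boldsymbol\alpha=\mathbf a/\|\mathbf a\|^2$. The right side is distributed as $(1+\chi_d^2)/(W^2\chi_5^2)$, with independent chi-square variables. The first two moments of $1/\chi_5^2$ both equal $1/3$. By (8), the risk is at most

$$
W^2\mathbb Et^2+\mathbb Et\le\frac{d^2+5d+2}{3W^2}\le\frac{d^2}{W^2}\le d^{-6}.
$$

**(ii)** We may assume $\mathbf A\neq\mathbf 0$. The estimator $\hat{\mathbf w}=\mathbf A\mathbf X^\top(\mathbf I+\mathbf X\mathbf A\mathbf X^\top)^{-1}\mathbf y$ is unchanged when $\mathbf X$ and $\mathbf y$ are multiplied on the left by an orthogonal matrix. Choose one, depending only on $\mathbf a$, that maps $\mathbf a$ to $(\|\mathbf a\|,0,\dots,0)$. The rotated $\mathbf G$ is again standard Gaussian and independent of $(\mathbf a,\mathbf v)$. We may thus take

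$$
\mathbf x_1=\|\mathbf a\|\mathbf q+(0,\mathbf g_1),\qquad\mathbf x_j=(0,\mathbf g_j)\ \ (j\ge2),\qquad y_j=\mathbf v^\top\mathbf g_j\ \ (j\ge1).
$$

*Processing the samples.* The formula for $\hat{\mathbf w}$ is the posterior mean under a prior $\mathcal N(\mathbf 0,\mathbf A)$ and unit noise, so it can be evaluated sequentially. The first sample gives the mean and covariance

$$
\boldsymbol\mu=\frac{\mathbf A\mathbf x_1y_1}{1+\mathbf x_1^\top\mathbf A\mathbf x_1},\qquad\mathbf A'=\mathbf A-\frac{\mathbf A\mathbf x_1\mathbf x_1^\top\mathbf A}{1+\mathbf x_1^\top\mathbf A\mathbf x_1}.
$$

Let $\mathbf C$ and $\mathbf C'$ be the lower right $d\times d$ blocks of $\mathbf A$ and $\mathbf A'$, and let $\mathbf G'$ have rows $\mathbf g_2^\top,\dots,\mathbf g_N^\top$. The remaining samples give

$$
\boldsymbol\delta_+=(\mathbf I-\mathbf H)(\mathbf v-\boldsymbol\mu_+),\qquad\mathbf H=\mathbf C'\mathbf G'^\top(\mathbf I+\mathbf G'\mathbf C'\mathbf G'^\top)^{-1}\mathbf G'.
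$$

Condition on $(\mathbf v,\mathbf a,\mathbf g_1)$ and apply Lemma 1 with $r=N-1$. The conditional mean of $\mathbf v^\top\boldsymbol\delta_+$ is at least $1-\mathbf v^\top\mathbf M\mathbf v-\|\boldsymbol\mu\|$. By (8) and Jensen's inequality, the conditional risk is at least

$$
\max\{0,\,1-\mathbf v^\top\mathbf M\mathbf v-\|\boldsymbol\mu\|\}^2\ge1-2\mathbf v^\top\mathbf M\mathbf v-\min\{2\|\boldsymbol\mu\|,1\}.
$$

The matrix $\mathbf M$ does not depend on $\mathbf v$, so $\mathbb E\,\mathbf v^\top\mathbf M\mathbf v\le(2N+1)/d$. It remains to show that $\mathbb E\min\{2\|\boldsymbol\mu\|,1\}\le7/d$.

*Bounding $\boldsymbol\mu$.* Let $\mathbf e$ be a top unit eigenvector of $\mathbf A$. The inequalities $\|\mathbf A\mathbf x\|^2\le\|\mathbf A\|\,\mathbf x^\top\mathbf A\mathbf x$ and $\mathbf x^\top\mathbf A\mathbf x\ge\|\mathbf A\|(\mathbf e^\top\mathbf x)^2$ give $\|\boldsymbol\mu\|\le|y_1|/|\mathbf e^\top\mathbf x_1|$.

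If $\|\mathbf e_+\|\le1/2$, then $|\mathbf e^\top\mathbf q|\ge(\sqrt3-1)/2>d^{-3/2}$. Otherwise $\mathbf e^\top\mathbf q$ has density at most $\sqrt d$, because a coordinate of $\mathbf v$ has density at most $\sqrt d/2$. In both cases, $\Pr(|\mathbf e^\top\mathbf q|<d^{-3/2})\le2/d$.

Each of the events $\|\mathbf a\|<W/d$, $|y_1|>\sqrt d$ and $|\mathbf e_+^\top\mathbf g_1|>\sqrt d$ has probability at most $1/d$. So, with probability at least $1-5/d$,

$$
|\mathbf e^\top\mathbf x_1|\ge2d^{3/2}-\sqrt d\ge d^{3/2}\qquad\text{and}\qquad\|\boldsymbol\mu\|\le1/d .
$$

The required bound follows. ∎

### C Proof of Lemma 2

Let $u(\mathbf g,s)$ be one coordinate of $\psi$ in an orthonormal basis. Define

$$
U(\mathbf g,s)=\tfrac12\int_{-1}^1u(\mathbf g,s+t')\,dt',\qquad D(\mathbf g,s)=\tfrac12\big(u(\mathbf g,s+1)-u(\mathbf g,s-1)\big).
$$

Then $U$ is bounded and Lipschitz in $s$, with $\partial_sU=D$ almost everywhere. Moreover, $\mathbb E[y\,u(\mathbf x)\mid\mathbf b]=\mathbb E_{\mathbf g}D(\mathbf g,\mathbf b^\top\mathbf g)$.

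For $t\sim\mathcal N(0,1)$, let $U_k(\mathbf g)$ and $D_k(\mathbf g)$ be the coefficients of $U(\mathbf g,Wt)$ and $D(\mathbf g,Wt)$ in the orthonormal Hermite basis. Gaussian integration by parts gives $D_k=\sqrt{k+1}\,U_{k+1}/W$.

Let $\mathbf g'$ be an independent copy of $\mathbf g$. Given both, $\mathbf b^\top\mathbf g/W$ and $\mathbf b^\top\mathbf g'/W$ are standard Gaussians with correlation $\mathbf g^\top\mathbf g'$. Hence

$$
\mathbb E_{\mathbf b}\big(\mathbb E_{\mathbf g}D(\mathbf g,\mathbf b^\top\mathbf g)\big)^2=\mathbb E_{\mathbf g,\mathbf g'}\sum_{k\ge0}D_k(\mathbf g)D_k(\mathbf g')(\mathbf g^\top\mathbf g')^k\le\sum_{k\ge0}\frac{\mathbb ED_k(\mathbf g)^2}{k+1}.
$$

The inequality uses $2|D_k(\mathbf g)D_k(\mathbf g')|\le D_k(\mathbf g)^2+D_k(\mathbf g')^2$ and the fact that, given $\mathbf g$, the product $\mathbf g^\top\mathbf g'$ is uniform on $[-1,1]$. By Parseval's identity and Jensen's inequality, the last sum is at most

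$$
W^{-2}\,\mathbb EU(\mathbf g,Wt)^2\le W^{-2}\,\mathbb Eu(\mathbf g,Wt+t')^2,
$$

with $t'$ uniform on $[-1,1]$. Summing over the coordinates of $\psi$ gives $B/W^2$. ∎

### D Proof of Theorem 2

**(i)** First take $\mathcal K=\mathbf g^\top\mathbf g'$ and $f_\theta=s$. The residual labels are $-\mathbf G\mathbf b$, so the prediction error is $\mathbf g^\top(\mathbf I+\mathbf G^\top\mathbf G)^{-1}\mathbf b$.

We use the matrix Chernoff bound [16]. It states that a sum of independent positive semidefinite $r\times r$ matrices of norm at most one, with total mean $\mu\mathbf I$, has smallest eigenvalue below $\mu/2$ with probability at most $re^{-\mu/8}$. Here $r=3$ and $\mu=n/3$. Thus the risk is at most

$$
W^2\,\mathbb E\big(1+\lambda_{\min}(\mathbf G^\top\mathbf G)\big)^{-2}\le W^2\big(36/n^2+3e^{-n/24}\big)\le972\,W^2/n^2<\varepsilon,
$$

where we used $n^2e^{-n/24}\le(48/e)^2<312$.

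To place the center in the RKHS, use the cosine kernel on $\mathbf z=(\mathbf g,\eta s)$ and $f_\theta=z_4/(\eta\|\mathbf z\|)=s/\sqrt{1+\eta^2s^2}$. As $\eta\to0$, the predictions converge pointwise to those above. By (6), they are dominated by the square-integrable variable $|s|+\sum_i(1+|s_i|)$. The risk is therefore below $\varepsilon$ for small $\eta$.

**(ii)** Let $f$ be the output of the learner, and suppose $\|f\|_{\mathcal H}^2\le\Lambda$. Given $\mathbf b$, the query is independent of $f$. Lemma 2 and the Cauchy–Schwarz inequality give

$$
\mathbb E(f(\mathbf x)-y)^2\ge1-2\,\mathbb E\big\langle f,\mathbb E[y\psi(\mathbf x)\mid\mathbf b]\big\rangle\ge1-2\sqrt{\Lambda B}/W .
$$

For the square loss, (6) allows $\Lambda=N/4$. For a general loss, comparing $\sum_i\ell(f(\mathbf x_i),y_i)+\|f\|_{\mathcal H}^2$ with its value at zero allows $\Lambda=\ell_0N$. ∎

### E Proof of Theorem 3

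Let $R=R_n(\mathcal K,f_\theta)$ and $\gamma=(\nu^2/N)^{1/3}$. If $R>1$ or $\gamma>1$, take $\mathcal K'=0$. Assume now that both are at most one.

*Small risk bounds the center.* Draw $n+1$ samples from a task, and apply (7) with $u_i=y_i-f_\theta(\mathbf x_i)$. By exchangeability, $\mathbb E\|\boldsymbol\rho\|^2=(n+1)R\le n+1$. Since $\|\boldsymbol\Gamma\mathbf u\|\le\|\boldsymbol\rho\|$ and $\|\mathbf I+\mathbf K\|\le\nu-1$,

$$
\|\mathbf u\|\le(\nu-1)\|\boldsymbol\rho\|,\qquad\mathbf u^\top\boldsymbol\Gamma\mathbf u\le(\nu-1)\|\boldsymbol\rho\|^2 .
$$

The first inequality gives $\mathbb Eu_1^2\le(\nu-1)^2$, and hence $\mathbb Ef_\theta(\mathbf x)^2\le\nu^2$.

Let $h=f_\tau-f_\theta$ be the correction fitted on the first $n$ samples. Adding a sample cannot decrease the minimum in (5), so $\|h\|_{\mathcal H}^2\le\mathbf u^\top\boldsymbol\Gamma\mathbf u$. The second inequality then gives $B\,\mathbb E\|h\|_{\mathcal H}^2\le\nu^2$.

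*The new kernel.* Put $\Lambda=\nu/\sqrt\gamma$, and let $\chi(\mathbf x)$ be the indicator of $|f_\theta(\mathbf x)|\le\Lambda$. By Markov's inequality, $\Pr(\chi(\mathbf x)=0)\le\gamma$. Define the $\gamma$-bounded kernel

$$
\mathcal K'(\mathbf x,\mathbf x')=\frac\gamma2\,\chi(\mathbf x)\chi(\mathbf x')\left(\frac{\mathcal K(\mathbf x,\mathbf x')}B+\frac{f_\theta(\mathbf x)f_\theta(\mathbf x')}{\Lambda^2}\right).
$$

The function $F=\chi f_\tau$ lies in its RKHS $\mathcal H'$. For a fresh sample from the same task,

$$
\mathbb E(F(\mathbf x)-y)^2\le R+\gamma,\qquad\mathbb E\|F\|_{\mathcal H'}^2\le\frac2\gamma\big(B\,\mathbb E\|h\|_{\mathcal H}^2+\Lambda^2\big)\le\frac{4\nu^2}{\gamma^2}.
$$

*Its risk.* We finish with a leave-one-out argument as in [17]. Draw $N+1$ fresh samples from the same task. Let $\boldsymbol\Gamma'$ and $\boldsymbol\rho'$ correspond to $\mathcal K'$ and the targets $\mathbf y$. By (7), the bound $\boldsymbol\Gamma'\preceq\mathbf I$ and (5),

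$$
\|\boldsymbol\rho'\|^2\le(1+\gamma)^2\,\mathbf y^\top\boldsymbol\Gamma'\mathbf y\le(1+\gamma)^2\Big(\sum_i(y_i-F(\mathbf x_i))^2+\|F\|_{\mathcal H'}^2\Big).
$$

Taking expectations and dividing by $N+1$ gives $R_N(\mathcal K',0)\le(1+\gamma)^2(R+5\gamma)\le R+23\gamma$. ∎

### F Proof of Theorem 4

**(i)** Let $\eta=\varepsilon/6$. Two large constants $L$ and $W$ are chosen below. A task consists of independent $\mathbf b\sim\mathcal N(\mathbf 0,W^2\mathbf I_n)$ and $\sigma$, with $\ln\sigma$ uniform on $[-\eta,0]$. A sample uses an independent uniform sign $\xi$, a variable $V$ uniform on $[0,L]$, and $\mathbf h\sim\mathcal N(\mathbf 0,\mathbf I_n)$. Set

$$
y=\sigma\xi,\qquad\mathbf g=e^{-V}\mathbf h,\qquad s=y+\mathbf b^\top\mathbf g,\qquad\mathbf x=(\mathbf g,s).
$$

*MetaProx.* Take $f_\theta=s$ and $\mathcal K=c\,\mathbf g^\top\mathbf g'$. The error is $\mathbf g^\top(\mathbf I+c\sum_{i\le n}\mathbf g_i\mathbf g_i^\top)^{-1}\mathbf b$. It is bounded by $\|\mathbf g\|\|\mathbf b\|$ and tends to zero almost surely as $c\to\infty$. So the risk is below $\varepsilon$ for large $c$. Adding $c'ss'$ to the kernel puts $f_\theta$ in $\mathcal H$. By (6) and dominated convergence, the risk stays below $\varepsilon$ for small $c'>0$.

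*What the inputs reveal.* Give the query index $n+1$, and let $\mathbf G,\boldsymbol\xi,\mathbf y,\mathbf s$ collect all $n+1$ samples. Let the unit vector $\mathbf a=\mathbf a(\mathbf G)$ span the left null space of $\mathbf G$. Let $j$ maximize $|a_j|$, and put $\zeta=\sum_{i\ne j}|a_i|/|a_j|$.

We have $a_i\propto e^{V_i}a_i^0$, where $\mathbf a^0$ depends only on the $\mathbf h_i$ and almost surely has no zero entry. As $L\to\infty$, the gap between the two largest $V_i$ diverges in probability. Hence $\zeta\to0$ in probability.

With $\mathbf G^+$ the pseudoinverse,

$$
\mathbf s=\sigma(\mathbf a^\top\boldsymbol\xi)\,\mathbf a+\mathbf G(\mathbf b+\mathbf G^+\mathbf y).
$$

We compare this with $\mathbf s'=\sigma a_j\xi_j\,\mathbf a+\mathbf G\mathbf b$ in two steps.

1. Given $(\mathbf G,\boldsymbol\xi,\sigma)$, removing the shift $\mathbf G^+\mathbf y$ from the Gaussian $\mathbf b$ costs at most $\min\{1,\sqrt{n+1}\,\|\mathbf G^+\|/W\}$ in total variation.
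2. Write $\mathbf a^\top\boldsymbol\xi=a_j\xi_j(1+t)$, where $|t|\le\zeta$. Given $(\mathbf G,\boldsymbol\xi,\mathbf b)$, replacing $\sigma(1+t)$ by $\sigma$ costs at most $\min\{1,2\zeta/\eta\}$. Indeed, for $\zeta\le1/2$ this shifts the uniform variable $\ln\sigma$ by at most $2\zeta$.

Choose $L$, and then $W$, so that the laws of $(\mathbf G,\boldsymbol\xi,\mathbf s)$ and $(\mathbf G,\boldsymbol\xi,\mathbf s')$ are within $\eta$ in total variation.

*Equivariant learners.* Such a learner predicts $\sigma F(\mathbf G,\mathbf s;\xi_1,\dots,\xi_n)$, where $F$ is odd in $(\xi_1,\dots,\xi_n)$. Let $\bar F$ be $F$ clipped to $[-1,1]$. The risk is at least $e^{-2\eta}(1-2\,\mathbb E\bar F\xi_{n+1})$.

With $\mathbf s'$ in place of $\mathbf s$, this expectation is zero. To see this, condition on $\mathbf G$. If $j\le n$, flip $\xi_{n+1}$. If $j=n+1$, flip all of $\xi_1,\dots,\xi_n$. Either operation preserves $\mathbf s'$ and negates $\bar F\xi_{n+1}$.

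Under the true law, therefore, $\mathbb E\bar F\xi_{n+1}\le2\eta$. The risk is at least $e^{-2\eta}(1-4\eta)\ge1-\varepsilon$.

**(ii)** Run MetaProx on the first $n$ samples. By (2), its prediction is $p(\mathbf x)+c(\mathbf x)$, where $p$ is linear in their labels and $c$ does not depend on the labels. Index the other $k$ support samples and the query by $i=0,\dots,k$. Put

$$
t_i=y_i-p(\mathbf x_i),\qquad c_i=c(\mathbf x_i),\qquad h_i=\frac{c_i^2}{\sum_lc_l^2},\qquad\beta_{-i}=\frac{\sum_{l\ne i}c_lt_l}{\sum_{l\ne i}c_l^2},
$$

with $0/0=0$. When $i$ is the query, predict

$$
\hat y_i=(1-h_i)^2\big(p(\mathbf x_i)+\beta_{-i}c_i\big).
$$

This is linear in the support labels.

Let $e_i$ be the residuals of the least squares regression of $(t_i)$ on $(c_i)$ over all $k+1$ points. The leave-one-out formula is $e_i=(1-h_i)(t_i-\beta_{-i}c_i)$, so

$$
y_i-\hat y_i=h_i(2-h_i)y_i+(1-h_i)e_i .
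$$

Since $h_i(2-h_i)+(1-h_i)^2=1$, the Cauchy–Schwarz inequality gives

$$
(y_i-\hat y_i)^2\le h_i(2-h_i)y_i^2+e_i^2\le2h_i+e_i^2 .
$$

Now $\sum_ih_i\le1$, and $\sum_ie_i^2\le\sum_i(t_i-c_i)^2$ by optimality of least squares. Each $(t_i-c_i)^2$ has expectation $R_n(\mathcal K,f_\theta)$. Averaging over the $k+1$ exchangeable points completes the proof. ∎

### G Proof of Proposition 1

The target is $\mathbf w^\top\boldsymbol\varphi(x)$, with $\mathbf w=a(\cos b,\sin b)$ and $\boldsymbol\varphi=(\sin x,\cos x)$. Let $\boldsymbol\Sigma=\mathbb E\boldsymbol\varphi\boldsymbol\varphi^\top$ and $\mathbf C=\operatorname{Cov}\mathbf w$, and let $H$ denote differential entropy. Direct integration gives, to the digits shown,

$$
\boldsymbol\Sigma=\operatorname{diag}(0.5272,\,0.4728),\qquad\mathbf C=\operatorname{diag}(4.2517,\,1.6163),\qquad e^{H(\mathbf w)}=4.9\pi\,e^{\mathbb E\ln a}=30.67 .
$$

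Projecting the learned function onto the span of $\sin x$ and $\cos x$ cannot increase its risk. Let $\hat{\mathbf w}$ be the resulting coefficients, and let $\mathbf E$ be the second-moment matrix of $\mathbf w-\hat{\mathbf w}$. The AM–GM inequality and the Gaussian maximum-entropy bound give

$$
\text{risk}\ge\operatorname{tr}(\boldsymbol\Sigma\mathbf E)\ge2\sqrt{\det\boldsymbol\Sigma\,\det\mathbf E}\ge\frac{\sqrt{\det\boldsymbol\Sigma}}{\pi e}\,e^{H(\mathbf w)-I},
$$

where $I$ is the mutual information between $\mathbf w$ and the support set.

Let $\boldsymbol\Phi$ have rows $\boldsymbol\varphi(x_i)^\top$. The Gaussian channel bound and Jensen's inequality give

$$
e^{2I}\le\mathbb E\det(\mathbf I+\mathbf C\boldsymbol\Phi^\top\boldsymbol\Phi)=1+n\operatorname{tr}(\mathbf C\boldsymbol\Sigma)+n(n-1)\det(\mathbf C\boldsymbol\Sigma).
$$

The right side is below $10.45$ for $n=2$ and below $50.3$ for $n=5$. Since $\sqrt{\det\boldsymbol\Sigma}\,e^{H(\mathbf w)}/(\pi e)>1.79$, the risks exceed $0.55$ and $0.25$, respectively. ∎
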